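# COMPRESSED SENSING WITH LYING PARTICIPANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model of Wang, Xu and Calderbank, a corrupted entry of a signal turns every measurement containing it into $\infty$. We ask what can be recovered if $d$ corrupted entries instead *lie*, setting those measurements to arbitrary real values. In general the liars cannot be located. Nevertheless, we prove that one linear program recovers every honest entry of every $k$-sparse signal in $\mathbb R^n$ from $O(k\log(en/k)+d^2\log n)$ nonadaptive 0-1 measurements. The recovery is stable. For stable recovery this number is optimal up to a factor $O(\log(d+1))$ in the second term, provided $n\ge\max(2k,16d^4)$. On Bernoulli matrices, the program withstands liars who control any fixed fraction of the measurements below $1/2$, and this threshold is sharp. With real coefficients and unrestricted decoding, the minimum number of measurements for exact recovery is $2k+(4+o(1))\sqrt{dk\log(n/k)}$, provided $n/k\to\infty$ and $d^3\log(n/k)=o(k)$.

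**Index Terms**—compressed sensing, Byzantine faults, group testing, network tomography, fundamental limits.

## 1. INTRODUCTION

Compressed sensing (CS) recovers $k$-sparse vectors in $\mathbb R^n$ from $O(k\log(en/k))$ linear measurements [1]. In network tomography, the entries are link delays and a measurement is the total delay along a path [2]. Wang, Xu and Calderbank [3] added $d$ failed links, each of which destroys all measurements passing through it. They locate the failures by group testing (GT), discard the destroyed measurements, and apply $\ell_1$-minimization to the rest. This takes $O((d+1)\max(d,k)\log n)$ measurements.

That method depends on failures being visible. A compromised router may instead deliver every probe and alter its timing differently on each path. We call such a participant a *liar*, and ask whether the values of the honest participants can still be recovered.

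There is a large literature on CS with a bounded *number* of false measurements [4–8]. It does not cover even one liar. A bound on the number of errors can protect entry $j$ only if it is less than half the number of measurements containing $j$, whereas the participant appearing in the most measurements can falsify all of its own. Adversarial links have been studied in tomography with network coding [9], and adversarial users in multi-user information theory [10]. We are not aware of earlier sparse recovery guarantees for the model considered here.

We show that $d$ liars are equivalent to $2d$ failures for identifiability (Section 2). Our main result is that the standard program for sparse errors [4, 5] recovers all honest entries without locating the liars (Theorem 2). Its cost is a *sum* of a CS term and a GT term, so it also improves the product bound of [3] for failures. The theorem further allows noise, additional erroneous measurements, and a tradeoff in which a few honest entries are given up. In Section 4 we determine the second-order term in the minimum number of real-weighted measurements, including its constant, for both liars and failures. Table 1 summarizes the results.

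**Table 1.** Number of nonadaptive measurements, $d\ge1$. The last two rows are minima and assume $n/k\to\infty$ and $d^3\log(n/k)=o(k)$.

| Corruptions | Matrix | Measurements |
|---|---|---|
| $d$ failures | 0-1 | $O(d\max(d,k)\log n)$ [3] |
| $d$ liars or failures | 0-1 | $O(k\log(en/k)+d^2\log n)$ (here) |
| $d$ liars, at most $d$ honest entries lost | 0-1 | $O(k\log(en/k)+d\log n)$ (here) |
| $d$ failures | real | $2k+(2\sqrt2+o(1))\sqrt{dk\log(n/k)}$ (here) |
| $d$ liars | real | $2k+(4+o(1))\sqrt{dk\log(n/k)}$ (here) |

Our 0-1 matrices have density of order $1/d$. Without liars, Bernoulli matrices were analyzed by the small-ball method in [11], which is sharp at constant density, and by expansion in [12], which applies at density $O(1/k)$. When $1\ll d\ll k$ we are between these regimes. We therefore split each vector into a part controlled by expansion and a part controlled by concentration.

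## 2. PROBLEM FORMULATION

Logarithms are natural and $[n]=\{1,\dots,n\}$. For $M\in\mathbb R^{m\times n}$ and $S\subseteq[n]$, let $\mathcal N(S)$ be the set of rows having a nonzero entry in some column of $S$. The vector $\mathbf v_T$ agrees with $\mathbf v$ on $T$ and vanishes elsewhere. We write $\sigma_k(\mathbf v)$ for the $\ell_1$-distance from $\mathbf v$ to the $k$-sparse vectors. Throughout, $n\ge2$ and $1\le k\le n$. As in [3], no graph constraint is imposed on the rows.

We observe
$$\mathbf y=M\mathbf x+\mathbf c+\mathbf w,\qquad \operatorname{supp}(\mathbf c)\subseteq\mathcal N(S)\cup H. \tag{1}$$
Here $S$ is an unknown set of at most $d$ liars, $H$ is an unknown set of at most $h$ further erroneous measurements, and $\mathbf w$ is noise. All of $\mathbf x,S,H,\mathbf c,\mathbf w$ may depend on $M$. Entries outside $S$ are *honest*.

A liar can imitate any value of its own entry. A liar who falsifies a single measurement cannot be distinguished from the other participants in that measurement. Thus we ask for neither $\mathbf x_S$ nor $S$.

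**Definition 1.** $M$ is *$(d,k)$-resilient* if some decoder $\mathbf y\mapsto\hat{\mathbf x}$ satisfies $\hat{\mathbf x}_{S^c}=\mathbf x_{S^c}$ whenever $\mathbf x$ is $k$-sparse, $H=\emptyset$ and $\mathbf w=0$.

**Definition 2.** $M$ is *$(d,k,\ell,h)$-stable* if some decoder has the following property. For all $S,H$ there is $B\supseteq S$ with $|B\setminus S|\le\ell$ such that
$$\|(\hat{\mathbf x}-\mathbf x)_{B^c}\|_1\le4\sigma_k(\mathbf x_{S^c})$$
for all $\mathbf x,\mathbf c$ in (1) with $\mathbf w=0$.

For sparse signals, stability means that at most $\ell$ honest entries are decoded wrongly. The main case is $\ell=0$.

In [3], $M$ is called *$(D,k)$-type identifiable* if it distinguishes all signals with at most $D$ infinite entries and at most $k$ finite nonzero entries. We relate this to the following property.

> $\mathcal P(D,K)$: for every $|S|\le D$, no nonzero $K$-sparse vector $\mathbf v$ vanishing on $S$ has $M\mathbf v$ supported in $\mathcal N(S)$.

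Over $\mathbb F_2$, this is the defining property of the X-codes used in circuit testing [13].

**Proposition 1.** $M$ is $(D,k)$-type identifiable if and only if it has $\mathcal P(D,2k)$. It is $(d,k)$-resilient if and only if it has $\mathcal P(2d,2k)$.

*Proof.* Suppose $S$ and $\mathbf v$ violate $\mathcal P(D,2k)$. Write $\mathbf v=\mathbf x^1-\mathbf x^2$, where both terms are $k$-sparse and vanish on $S$. Putting $\infty$ on $S$ in both gives two signals with the same measurements. If $D=2d$, also split $S=S_1\cup S_2$ with $|S_i|\le d$. Let $\mathbf y$ equal $M\mathbf x^2$ on $\mathcal N(S_1)$ and $M\mathbf x^1$ elsewhere. Both $(\mathbf x^1,S_1)$ and $(\mathbf x^2,S_2)$ explain $\mathbf y$, and they disagree at an entry that is honest in both.

Conversely, assume $\mathcal P(D,2k)$. In the failure model, $S=\{j:\mathcal N(j)\subseteq\mathcal N(S)\}$ is determined by the infinite measurements, and the finite measurements determine the remaining entries. For liars, with $D=2d$, any two explanations $(\mathbf x^1,S_1)$ and $(\mathbf x^2,S_2)$ agree outside $S_1\cup S_2$. The decoder can therefore take $\hat x_j$ from any explanation in which $j$ is honest, and set $\hat x_j=0$ if there is none. $\square$

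Both of our lower bounds use the following observation.

**Lemma 1.** For $1\le D\le n$, there are a set $S$ of size $D$ and an integer $\omega\ge0$ such that $|\mathcal N(S)|\ge D\omega$ and $|\mathcal N(j)\setminus\mathcal N(S)|\le\omega$ for all $j$.

*Proof.* Choose $D$ columns in turn, each covering as many new rows as possible. The gains are nonincreasing. Let $\omega$ be the last gain. $\square$

We call $\mathcal N(j)\setminus\mathcal N(S)$, for $j\notin S$, the *residual support* of $j$.

## 3. RECOVERY OF HONEST ENTRIES

We begin with a lower bound. Its combinatorial part adapts the classical arguments for cover-free families [14, 15]. Bounds of this type for list-disjunct matrices appear in [16].

**Proposition 2.** Let $d\ge1$, $0\le\ell\le d$, $\ell<k\le n/2$ and $n\ge16d^4$. Every real $(d,k,\ell,h)$-stable matrix has
$$m=\Omega\left(k\log\frac{en}k+\frac d{\ell+1}\Big(\frac{d\log n}{\log(d+1)}+h\Big)\right).$$

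*Proof.* A decoder on $\mathbb R^{n'}$ whose $\ell_1$-error is at most $4\sigma_k(\mathbf x)$ for all $\mathbf x$ needs $\Omega(k\log(en'/k))$ measurements [1, Ch. 11]. Taking $S=H=\emptyset$ and signals supported on $B^c$ gives the first term.

Put $L=\ell+1$. For disjoint $S,T$ with $|S|\le d$ and $|T|=L$, we have
$$|\mathcal N(T)\setminus\mathcal N(S)|>h. \tag{2}$$
Otherwise $\mathbf y=0$ is consistent with every signal supported on $T$, and one of these differs from the decoder's output in $L$ honest entries.

Apply Lemma 1 with $D=\lceil d/2\rceil$ to obtain $S_0$ and $\omega\le m/D$. By (2), $L\omega>h$. Hence $m>dh/(2L)$, which is the last term.

If $d<2L$, then $k>d/2$ and the middle term is dominated by the first. Otherwise put $\kappa=\lfloor d/(2L)\rfloor\ge1$ and $t=\lceil m/(D\kappa)\rceil$. Call $j\notin S_0$ *private* if its residual support has a subset of size at most $t$ lying in no other residual support. There are at most $(em/t)^t\le(ed^2)^t$ private columns.

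Since $\omega\le\kappa t$, the residual support of a nonprivate column is covered by at most $\kappa$ others. Fix such covers, and join two nonprivate columns if one is used to cover the other. This graph has average degree at most $2\kappa$. If it had at least $(2\kappa+1)L$ vertices, Turán's theorem would give an independent set $T$ of size $L$. Then $S_0$ and at most $\kappa L\le\lfloor d/2\rfloor$ further columns outside $T$ would cover $\mathcal N(T)$, contradicting (2).

It follows that $n\le2d+(ed^2)^t$, so $t\ge\log(n/2)/\log(ed^2)\ge2$. Thus $m>D\kappa(t-1)\ge D\kappa t/2$, which gives the middle term. $\square$

We now give a sufficient condition for efficient recovery.

**Definition 3.** For $\lambda>0$, $M$ is a *$\mathcal B(d,k,\ell,h,\lambda)$ matrix* if, for all $|S|\le d$ and $|H|\le h$, there is $B\supseteq S$ with $|B\setminus S|\le\ell$ such that $R=\mathcal N(B)\cup H$ satisfies
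$$\|(M\mathbf v)_{R^c}\|_1-\|(M\mathbf v)_R\|_1\ \ge\ 2\lambda\|\mathbf v_T\|_1-\tfrac\lambda2\|\mathbf v\|_1 \tag{3}$$
for all $\mathbf v$ vanishing on $B$ and all $|T|\le k$.

The restriction on $\mathbf v$ is essential, since (3) fails for every unit coordinate vector in $B$.

---

**Algorithm 1** Recovery in the presence of liars

**Input:** $\mathbf y,M,\lambda$

1. Solve the linear program $\min_{\mathbf z}\Psi(\mathbf z)$, where $\Psi(\mathbf z)=\|\mathbf y-M\mathbf z\|_1+\lambda\|\mathbf z\|_1$.
2. **Return:** any minimizer $\hat{\mathbf x}$.

---

**Theorem 1.** For a $\mathcal B(d,k,\ell,h,\lambda)$ matrix and any observation (1), Algorithm 1 satisfies
$$\|(\hat{\mathbf x}-\mathbf x)_{B^c}\|_1\le4\sigma_k(\mathbf x_{S^c})+4\|\mathbf w\|_1/\lambda. \tag{4}$$

*Proof.* The true signal need not minimize $\Psi$, so we compare $\hat{\mathbf x}$ with a hybrid. Let $\mathbf v=(\hat{\mathbf x}-\mathbf x)_{B^c}$ and $\mathbf x'=\hat{\mathbf x}-\mathbf v$. Since $\mathbf x-\mathbf x'$ is supported in $B$, the residual $\mathbf y-M\mathbf x'$ equals $\mathbf w$ outside $R$. Let $T$ index the $k$ largest entries of $\mathbf x_{B^c}$ in magnitude. The triangle inequality gives
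$$\|\mathbf y-M\hat{\mathbf x}\|_1-\|\mathbf y-M\mathbf x'\|_1\ge\|(M\mathbf v)_{R^c}\|_1-\|(M\mathbf v)_R\|_1-2\|\mathbf w\|_1,$$
$$\|\hat{\mathbf x}\|_1-\|\mathbf x'\|_1\ge\|\mathbf v\|_1-2\|\mathbf v_T\|_1-2\sigma_k(\mathbf x_{B^c}).$$
By (3),
$$0\ge\Psi(\hat{\mathbf x})-\Psi(\mathbf x')\ge\tfrac\lambda2\|\mathbf v\|_1-2\|\mathbf w\|_1-2\lambda\sigma_k(\mathbf x_{B^c}).$$
Finally, $\sigma_k(\mathbf x_{B^c})\le\sigma_k(\mathbf x_{S^c})$. $\square$

Our main result follows. In it, $\rho$ is the expected fraction of measurements touched by $d+\ell$ given participants.

**Theorem 2.** For each $\epsilon\in(0,1/2)$ there is a constant $C$ with the following property. Let $d,\ell,h\ge0$ be integers, and let $p\in(0,1/2]$ satisfy
$$\rho:=1-(1-p)^{d+\ell}\le\tfrac12-\epsilon.$$
Let $M$ have i.i.d. Bernoulli$(p)$ entries, where
$$m\ge C\left(k\log\frac{en}k+\frac{(d+\ell+1)\log n+h}{(\ell+1)p}\right). \tag{5}$$
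With probability at least $1-1/n$, $M$ is a $\mathcal B(d,k,\ell,h,\lambda)$ matrix for $\lambda=\epsilon pm/(6\sqrt{1+kp})$.

For $d\ge1$ and $0\le\ell\le d$, take $p=1/(4(d+\ell))$ and $\epsilon=1/4$. Then (4) holds with
$$m=O\left(k\log\frac{en}k+\frac d{\ell+1}(d\log n+h)\right). \tag{6}$$
In the range of Proposition 2, this is optimal except for the factor $\log(d+1)$ in one term, the familiar gap for disjunct matrices.

The proof uses two lemmas. Fix
$$\delta=\epsilon/41,\qquad s=\lceil576\epsilon^{-2}(k+1/p)\rceil.$$
The rows of $M$ are not centered, so we work with pairs $f=(\mathbf v,b)\in\mathbb R^n\times\mathbb R$ and write $Mf=M\mathbf v+b\mathbf 1$. For a random row $\mathbf a$, define the norms
$$\nu(f)=\mathbb E|\langle\mathbf a,\mathbf v\rangle+b|,\qquad \mu(f)=\max\{\|\mathbf v\|_\infty,\sqrt p\|\mathbf v\|_2,\nu(f)\}.$$
Let $\mathbf a'$ be an independent copy of $\mathbf a$. The entries of $\mathbf a-\mathbf a'$ are independent. Each is a random sign times an independent Bernoulli$(q)$ variable $\xi_j$, where $q=2p(1-p)\in[p,2p]$.

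The first lemma splits $f$ into a short part and a flat part, with almost no loss in $\nu$.

**Lemma 2.** Let $f=(\mathbf v,b)$ satisfy $\nu(f)=1$.

(i) If $|T|\le t$, then $\|\mathbf v_T\|_1\le3\sqrt{1+tp}/p$.

(ii) Let $U$ index the $\min(n,\lfloor\delta/p\rfloor)$ largest entries of $\mathbf v$ in magnitude. Put $\mathbf u=\mathbf v_U$, $\mathbf z=\mathbf v-\mathbf u$ and $g=(\mathbf z,b)$. Then
$$1\le p\|\mathbf u\|_1+\nu(g)\le1+3\delta,\qquad\mu(g)\le4/\delta.$$

*Proof.* We have $\mathbb E|\langle\mathbf a-\mathbf a',\mathbf v\rangle|\le2$. Khintchine's inequality with constant $1/\sqrt2$ [17] therefore gives
$$\mathbb E\Big(\sum_j\xi_jv_j^2\Big)^{1/2}\le2\sqrt2. \tag{7}$$
By Cauchy–Schwarz and then Jensen's inequality, the left side is at least
$$\sum_{j\in T}|v_j|\,q\,\mathbb E\Big(1+\sum_{i\in T\setminus\{j\}}\xi_i\Big)^{-1/2}\ge\frac{q\|\mathbf v_T\|_1}{\sqrt{1+tq}}\ge\frac{p\|\mathbf v_T\|_1}{\sqrt{1+tp}}.$$
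This proves (i).

The first inequality in (ii) is the triangle inequality. For the second, note that $\langle\mathbf a,\mathbf z\rangle+b$ is independent of $\mathbf a_U$. The event $\mathbf a_U=0$ has probability at least $1-\delta$. For $j\in U$, the event that $a_j$ is the only nonzero entry of $\mathbf a_U$ has probability between $(1-\delta)p$ and $p$. Restricting the expectation to these disjoint events gives
$$1\ge(1-\delta)\nu(g)+\sum_{j\in U}\big((1-\delta)p|u_j|-p\nu(g)\big)\ge(1-2\delta)\big(\nu(g)+p\|\mathbf u\|_1\big).$$
Since $(1-2\delta)^{-1}\le1+3\delta$, the second inequality follows.

It remains to bound $\|\mathbf z\|_\infty$ and $\sqrt p\|\mathbf z\|_2$ when $\mathbf z\ne0$. Applying (i) with $t=|U|+1>\delta/p$ gives
$$\|\mathbf z\|_\infty\le\frac{3\sqrt{1+tp}}{tp}\le\frac{3\sqrt{1+\delta}}\delta\le\frac4\delta.$$
Put $\alpha=\sqrt q\|\mathbf z\|_2$. If $\alpha\le\|\mathbf z\|_\infty$, we are done. Otherwise $W=\sum_j\xi_jz_j^2$ has $\mathbb EW=\alpha^2$ and $\mathbb EW^2\le2\alpha^4$. Hölder's inequality gives $\mathbb E\sqrt W\ge(\mathbb EW)^{3/2}(\mathbb EW^2)^{-1/2}\ge\alpha/\sqrt2$. Hence $\alpha\le4$ by (7). $\square$

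The second lemma collects what we need from the random matrix. The set $B$ in (b) is built by a closure procedure like the one used in almost-everywhere agreement [18].

**Lemma 3.** For sufficiently large $C$, the following hold with probability at least $1-1/n$.

(a) For all $|U|\le\delta/p$, we have $(1-2\delta)pm|U|\le|\mathcal N(U)|\le(1+\delta)pm|U|$.

(b) For all $|S|\le d$ and $|H|\le h$, there is $B\supseteq S$ with $|B\setminus S|\le\ell$ such that $R=\mathcal N(B)\cup H$ satisfies
$$|R|\le(\rho+3\delta)m,\qquad|\mathcal N(j)\cap R|\le(\rho+3\delta)pm\quad\text{for all }j\notin B.$$

(c) Let $R=\mathcal N(J)\cup H$ with $|J|\le1/p$ and $|H|\le h$, or let $R=[m]$ and $J=\emptyset$. For all $g=(\mathbf z,b)$ with $\mathbf z$ $s$-sparse and vanishing on $J$,
$$\big|\|(Mg)_R\|_1-|R|\nu(g)\big|\le\delta^2m\,\mu(g).$$

*Proof.* Since $\rho<1/2$, we have $d+\ell<1/p$ and $(\ell+1)p<2$. Thus (5) implies
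$$pm\ge C\log n,\qquad m\ge Ch/2,\qquad(\ell+1)pm\ge C\big((d+\ell+1)\log n+h\big). \tag{8}$$
We use the Chernoff bound in the following form. A binomial variable $X$ with mean at most $Q$ satisfies $\Pr[|X-\mathbb EX|>\delta Q]\le2e^{-\delta^2Q/3}$. For large $C$, each of the four union bounds below is at most $1/(4n)$.

(a) For $|U|=t\le\delta/p$, the variable $|\mathcal N(U)|$ is binomial with mean between $(1-\delta)ptm$ and $ptm$. The failure probability is at most $\sum_{t\ge1}2n^te^{-\delta^2ptm/3}$.

(b) Except with probability $2(n+1)^{1/p}e^{-\delta^2m/3}$,
$$|\mathcal N(B)|\le(\rho+\delta)m\quad\text{for all }|B|\le d+\ell. \tag{9}$$
Fix $S$ and distinct $j_1,\dots,j_{\ell+1}\notin S$. Put $B_t=S\cup\{j_1,\dots,j_t\}$ and
$$X=\sum_{t=1}^{\ell+1}|\mathcal N(j_t)\cap\mathcal N(B_{t-1})|.$$
Given the columns in $B_{t-1}$, the $t$th term is binomial with parameters $|\mathcal N(B_{t-1})|$ and $p$. Replace it by zero if $|\mathcal N(B_{t-1})|>(\rho+\delta)m$. The modified sum equals $X$ under (9), and it is stochastically dominated by a binomial variable of mean at most $(\rho+\delta)(\ell+1)pm$. Therefore, outside a further event of probability $2(n+1)^{d+\ell+1}e^{-\delta^2(\ell+1)pm/3}$, every choice satisfies
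$$X\le(\rho+2\delta)(\ell+1)pm. \tag{10}$$

Now start with $B=S$. As long as some $j\notin B$ has $|\mathcal N(j)\cap(\mathcal N(B)\cup H)|>(\rho+3\delta)pm$, add it to $B$. Suppose $\ell+1$ indices are added. A row of $H$ lies in $\mathcal N(j_t)\setminus\mathcal N(B_{t-1})$ for at most one $t$, so
$$X+h>(\rho+3\delta)(\ell+1)pm.$$
This contradicts (8) and (10). The procedure therefore stops within $\ell$ steps. The bound on $|R|$ follows from (8) and (9).

(c) Fix $J$, $H$ and a support $I$ disjoint from $J$, with $|I|\le s$. Condition on the columns in $J$. This fixes $R$ and leaves the distribution of the columns in $I$ unchanged.

Let $g=(\mathbf z,b)\in\mathbb R^I\times\mathbb R$ have $\mu(g)=1$, and put $Y=|\langle\mathbf a,\mathbf z\rangle+b|$. Define $Y'$ in the same way from $\mathbf a'$. For $|\theta|\le1$,
$$\begin{aligned}\mathbb Ee^{\theta(Y-\mathbb EY)}&\le\mathbb E\cosh(\theta(Y-Y'))\le\mathbb E\cosh(\theta\langle\mathbf a-\mathbf a',\mathbf z\rangle)\\&=\prod_j\big(1+q(\cosh(\theta z_j)-1)\big)\le e^{q\theta^2\|\mathbf z\|_2^2}\le e^{2\theta^2}.\end{aligned}$$
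Put $\eta=\delta^2/4$. Taking $\theta=\pm\eta/4$ shows that the deviation in (c) exceeds $\eta m$ with probability at most $2e^{-\eta^2m/8}$.

The $\mu$-unit sphere of $\mathbb R^I\times\mathbb R$ has an $\eta$-net, in the norm $\mu$, of size at most $(3/\eta)^{s+1}$. Suppose the deviation is at most $\eta m$ on the net. The maximum $\Gamma$ of $\|(Mg)_R\|_1/m$ on the sphere satisfies $\Gamma\le1+\eta+\eta\Gamma$, so $\Gamma\le2$. The deviation on the whole sphere is then at most $(\eta+2\eta+\eta)m=\delta^2m$.

The number of choices of $J$, $I$ and a net point has logarithm
$$O_\epsilon\big(k\log(en/k)+p^{-1}\log n\big)=O_\epsilon(m/C).$$
By (8), the number of choices of $H$ has logarithm at most $(2m/C)\log(eC/2)$. For large $C$, the total failure probability is at most $2e^{-\eta^2m/16}$. $\square$

*Proof of Theorem 2.* Assume the conclusions of Lemma 3. Given $S$ and $H$, take $B$ and $R$ from (b). For $\mathbf r\in\mathbb R^m$, put
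$$F(\mathbf r)=\|\mathbf r_{R^c}\|_1-\|\mathbf r_R\|_1=\|\mathbf r\|_1-2\|\mathbf r_R\|_1.$$
We first show that
$$F(Mf)\ge\epsilon m\,\nu(f) \tag{11}$$
whenever $f=(\mathbf v,b)$ with $\mathbf v$ $s$-sparse and vanishing on $B$.

Normalize $\nu(f)=1$ and take $U,\mathbf u,g$ from Lemma 2. In each row,
$$|(M\mathbf u)_i|\ge2\max_jM_{ij}|u_j|-\sum_jM_{ij}|u_j|.$$
Also,
$$\sum_i\max_jM_{ij}|u_j|=\int_0^\infty|\mathcal N(\{j:|u_j|>\tau\})|\,d\tau.$$
Hence (a) gives $\|M\mathbf u\|_1\ge(1-5\delta)pm\|\mathbf u\|_1$. This is the expander estimate of [19].

Property (c) applies to $g$ on each of the row sets $[m]$, $\mathcal N(U)$ and $R$, with error at most $4\delta m$. In particular,
$$\|Mg\|_1\ge m\nu(g)-4\delta m,\qquad\|(Mg)_{\mathcal N(U)}\|_1\le(1+\delta)\delta m\,\nu(g)+4\delta m\le6\delta m.$$
Since $M\mathbf u$ is supported in $\mathcal N(U)$, Lemma 2(ii) yields
$$\|Mf\|_1\ge\|M\mathbf u\|_1+\|Mg\|_1-2\|(Mg)_{\mathcal N(U)}\|_1\ge(1-21\delta)m.$$
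On $R$, we apply (b) to $\mathbf u$ and (c) to $g$:
$$\|(Mf)_R\|_1\le(\rho+3\delta)m\big(p\|\mathbf u\|_1+\nu(g)\big)+4\delta m\le(\rho+10\delta)m.$$
Thus $F(Mf)\ge(1-2\rho-41\delta)m\ge\epsilon m$, proving (11).

Now let $\mathbf v$ be any vector vanishing on $B$. We use the usual shelling argument [1], centering each tail block. Split $\mathbf v=\mathbf v^0+\mathbf v^1+\cdots$ into blocks of $s$ entries in decreasing order of magnitude, the last block possibly shorter. Put
$$f=(\mathbf v^0,\ p\langle\mathbf 1,\mathbf v-\mathbf v^0\rangle),\qquad g^i=(\mathbf v^i,\ -p\langle\mathbf 1,\mathbf v^i\rangle)\quad(i\ge1).$$
Then $M\mathbf v=Mf+\sum_{i\ge1}Mg^i$.

Centering gives $\nu(g^i)\le\sqrt p\|\mathbf v^i\|_2$. Since $\|\mathbf v^i\|_\infty\le\|\mathbf v^{i-1}\|_1/s$ and $sp\ge1$, we obtain $\mu(g^i)\le\sqrt{p/s}\,\|\mathbf v^{i-1}\|_1$. By (c) and the choice of $s$,
$$\sum_{i\ge1}\|Mg^i\|_1\le2m\sqrt{p/s}\,\|\mathbf v\|_1\le\tfrac\lambda2\|\mathbf v\|_1.$$
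The block $\mathbf v^0$ contains the $k$ largest entries of $\mathbf v$. Lemma 2(i) therefore gives $\epsilon m\,\nu(f)\ge2\lambda\|\mathbf v_T\|_1$ for all $|T|\le k$. As $F$ is 1-Lipschitz in $\ell_1$, these two estimates and (11) imply (3). $\square$

Theorem 2 with $\ell=0$ also solves the failure problem of [3] with $h$ errors. To recover the finite entries, replace each $\infty$ by $0$ and run Algorithm 1. To locate the failures, declare $j$ failed when more than half of its measurements are infinite. This rule is correct by (3) applied to the $j$th unit vector, using the pair $(S,H)$ if $j\notin S$ and the pair $(\emptyset,H)$ if $j\in S$. Thus
$$O(k\log(en/k)+d^2\log n+dh)$$
measurements suffice. The bound in [3, Theorem 4] is $O(\max(d,k)(d\log n+h\log\max(d,k)+h\log\log n))$.

For $d=\ell=h=0$, (3) is a robust null space property, obtained from $O(k\log(en/k)+p^{-1}\log n)$ rows. This order was conjectured in an early version of [12].

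For Gaussian matrices with freely placed errors, $\ell_1$-decoding breaks down at an error fraction of about $0.239$ [6, 7]. In our model, the threshold for Algorithm 1 is exactly $1/2$.

**Proposition 3.** Fix $d$ and $p<1/2$ with $1-(1-p)^d>1/2$, and let $n>d$. With probability tending to one as $m\to\infty$, a Bernoulli$(p)$ matrix admits a 1-sparse signal and an attack by $d$ liars such that, for every $\lambda\ge0$, every minimizer of $\Psi$ is wrong at an honest entry.

*Proof.* Take $S=[d]$, $j=d+1$, and let $\mathbf x$ be the $j$th unit vector. The liars set all their measurements to zero. Suppose $\mathbf z$ agrees with $\mathbf x$ outside $S$.

Group the rows of $\mathcal N(S)$ by their pattern on $S$. Within a group there is a number $c$ such that the absolute residual is $|c|$ when $M_{ij}=0$ and $|1+c|$ when $M_{ij}=1$. With probability tending to one, rows of the first kind are in the majority in every group. Since $|c|+|1+c|\ge1$, it follows that $\Psi(\mathbf z)\ge|\mathcal N(j)\cap\mathcal N(S)|$. With probability tending to one, this exceeds $|\mathcal N(j)\setminus\mathcal N(S)|=\Psi(0)$. $\square$

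Explicit lossless expanders, which [3] uses for failures, also tolerate liars. A 0-1 matrix is a $(t,\theta,\gamma)$-expander if every column has $\gamma$ ones and $|\mathcal N(T)|\ge(1-\theta)\gamma|T|$ for all $|T|\le t$.

**Theorem 3.** A $(\max(2k,d+\ell+1),\theta,\gamma)$-expander with $\theta\le\frac{\ell+1}{20(d+\ell+1)}$ is a $\mathcal B(d,k,\ell,0,2\gamma/5)$ matrix.

*Proof.* Start with $B=S$, and add any $j\notin B$ with $|\mathcal N(j)\cap\mathcal N(B)|>\gamma/20$. After $\ell+1$ additions we would have
$$|\mathcal N(B)|<\gamma|B|-(\ell+1)\gamma/20\le(1-\theta)\gamma|B|,$$
contradicting expansion. So the procedure stops earlier, and $\|(M\mathbf v)_R\|_1\le\gamma\|\mathbf v\|_1/20$ for all $\mathbf v$ vanishing on $B$.

For a $(2k,\theta,\gamma)$-expander with $\theta<1/6$, [1, Theorem 13.11] gives
$$\|M\mathbf v\|_1\ge\gamma\big((1-4\theta)\|\mathbf v_T\|_1-2\theta\|\mathbf v_{T^c}\|_1\big)\qquad(|T|\le k).$$
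Since $\theta\le1/20$, the left side of (3) is at least $0.9\gamma\|\mathbf v_T\|_1-0.2\gamma\|\mathbf v\|_1$, which suffices. $\square$

## 4. MEASUREMENTS WITH REAL COEFFICIENTS

We now allow arbitrary real coefficients and require only exact recovery. Without corruptions, $2k$ measurements are necessary and sufficient when $n\ge2k$ [1]. With corruptions, heavy columns spoil many rows, while light columns crowd into small row sets and become dependent. Balancing these effects determines the excess over $2k$.

Let $m^*(n,D,k)$ be the least number of rows of a real $(D,k)$-type identifiable matrix.

**Theorem 4.** Let $D\ge1$, and suppose $n/k\to\infty$ and $D^3\log(n/k)=o(k)$. Then
$$m^*(n,D,k)=2k+(2+o(1))\sqrt{2Dk\log(n/k)}.$$

By Proposition 1, the cases $D=d$ and $D=2d$ give the last two rows of Table 1.

*Proof.* Put $K=2k$ and $\Lambda=\log(n/K)$. We show that the minimum number of rows for $\mathcal P(D,K)$ is $K+(2+o(1))\sqrt{DK\Lambda}$.

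*Lower bound.* Take $S$ and $\omega$ from Lemma 1. Delete the columns in $S$ and the rows in $\mathcal N(S)$, leaving $m'\le m-D\omega$ rows. Any $K$ remaining columns are independent, so $\omega\ge1$ and $r:=m'-K+1\ge1$. With $\Lambda'=\log((n-D)/K)$, we claim that
$$r\ge\Lambda'(K-\omega)/\omega. \tag{12}$$

This is immediate if $\omega\ge K$. Otherwise we use the double count known for combinatorial batch codes [20]. A uniformly random set of $K-1$ remaining rows contains a given residual support with probability at least
$$\prod_{i=0}^{\omega-1}\frac{K-1-i}{m'-i}\ge\exp\Big(-\frac{r\omega}{K-\omega}\Big).$$
By independence, such a set contains the residual supports of fewer than $K$ of the $n-D$ columns. This proves (12). Consequently,
$$m\ge K-1+D\omega+\frac{K\Lambda'}\omega-\Lambda'\ge K+2\sqrt{DK\Lambda'}-\Lambda'-1.$$
Our assumptions give $\Lambda'\sim\Lambda$ and $\Lambda+1=o(\sqrt{DK\Lambda})$, as required.

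*Upper bound.* Fix $\epsilon\in(0,1)$. Put $A=K/(D\Lambda)$, so that $A/D^2\to\infty$, and set
$$\omega=\lceil\Lambda\sqrt A\rceil,\qquad r=\lceil(1+\epsilon)K\Lambda/\omega\rceil,\qquad m=K+D\omega+r,\qquad\beta=D\omega/K.$$
Then $m-K\sim(2+\epsilon)\sqrt{DK\Lambda}=o(K)$ and $\beta\sim A^{-1/2}$. The estimates below hold sufficiently far along the parameter sequence.

Choose each column's support by making $\omega$ independent uniform draws from $[m]$. We show that, with probability tending to one,
$$|\mathcal N(T)\setminus\mathcal N(S)|\ge|T|\quad\text{for all disjoint }S,T\text{ with }|S|=D,\ |T|\le K. \tag{13}$$

Condition on the columns in $S$, and enlarge $\mathcal N(S)$ to a set $Q$ of exactly $D\omega$ rows. If (13) fails for a set $T$ of size $t$, all its $\omega t$ draws lie in $Q\cup Y$ for some $t$-subset $Y$ of $Q^c$. The probability of any failure at size $t$ is therefore at most
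$$\binom nD\binom nt\binom{K+r}t\Big(\frac{t+D\omega}m\Big)^{\omega t}\le e^{t\phi}.$$
Here, writing $\tau=t/K$ and using $r\le K$, we may take
$$\phi=\frac Dt\log\frac{en}D+\Lambda+3+2\log\frac1\tau-\omega\log\frac m{m-r}-\omega\log\frac{1+\beta}{\tau+\beta}.$$
We have $\omega\log\frac m{m-r}\ge\omega r/m\ge(1+\epsilon/2)\Lambda$. We claim also that
$$\frac Dt\log\frac{en}D+2\log\frac1\tau\le2+\omega\log\frac{1+\beta}{\tau+\beta}. \tag{14}$$

Suppose first that $\tau\ge\beta^2$. Then $t\ge D^2\omega^2/K\ge D\Lambda$. Since
$$\log(en/D)=\Lambda+\log(1/\tau)+\log(et/D),$$
the left side of (14) is at most $2+3\log(1/\tau)$. The inequality $(\sqrt\tau-\beta)(1-\sqrt\tau)\ge0$ gives $(1+\beta)/(\tau+\beta)\ge\tau^{-1/2}$. Thus (14) holds once $\omega\ge6$.

Suppose next that $\tau<\beta^2$. The right side of (14) is at least $\omega\log(1/\beta)\ge\frac13\Lambda\sqrt A\log A$. The left side is at most $3D\log(en)$. Since $n=e^\Lambda AD\Lambda$ and $D\le A$,
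$$\log(en)\le2\Lambda+2\log A\le\Lambda\log A.$$
Thus (14) holds once $\sqrt A\ge9D$.

Hence $\phi\le5-\epsilon\Lambda/2$ uniformly in $t$. Summing over $t\ge1$ proves (13).

Fix supports satisfying (13). It remains to fill them generically, a standard step (see, e.g., [21]). Place a distinct variable in each allowed position. For disjoint $S,T$ of sizes $D,K$, Hall's theorem matches $T$ into the rows outside $\mathcal N(S)$. The corresponding minor is a nonzero polynomial. Choose nonzero real values at which none of these finitely many polynomials vanishes. Smaller disjoint pairs $S,T$ extend to pairs of sizes $D,K$, so the resulting matrix has $\mathcal P(D,K)$. Letting $\epsilon\to0$ completes the proof. $\square$

## 5. CONCLUSION

The honest entries of a sparse signal can be recovered even when corrupted participants falsify all their measurements and cannot be located. One linear program does this with a number of 0-1 measurements that is the sum of a CS cost and a GT cost. In the regime of Theorem 4, real coefficients reduce the overhead above $2k$ to a square-root term, and liars make that term asymptotically $\sqrt2$ times as large as failures do. We do not know an efficient decoder attaining that count. It also remains to close the logarithmic gap between Proposition 2 and (6).
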